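# Beyond the Worst-Case Gap: Nominal Full-Data Conformal Coverage from Differential Privacy Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal predictor that trains and calibrates on the same data can undercover. Cho and Awan (2026) showed that $f$-differentially private training guarantees coverage $f(\alpha)$ and, in the worst case, no more. We show that this gap is governed by the probability $\rho$ that two independent runs on the same data disagree about covering the test point. We determine the exact worst-case coverage for every $f$, $\alpha$ and $\rho>0$. Under $\varepsilon$-DP it equals $\max\{f(\alpha),\,1-\alpha-\rho\sinh\varepsilon\}$. We then give two private full-data procedures with finite-sample coverage $1-\alpha$ and no stability or regularity assumptions, whose corrections shrink with $\rho$. The first releases one model and spends an arbitrarily small extra privacy budget on its correction. The second combines a few runs, and two runs give the minimax correction when $e^\varepsilon$ is at most the golden ratio. No valid black-box method can adapt in this way from one run. For exchangeable data and $\alpha\le1/2$, $(1+o(1))\varepsilon e^\varepsilon$ runs are necessary and sufficient as $\varepsilon\to\infty$.

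## 1 Introduction

Models trained on sensitive records are often required both to protect those records and to report their own uncertainty. Differential privacy (DP) addresses the first requirement and conformal prediction (CP) the second. Because a private model depends only weakly on each record, it is natural to calibrate it on its own training data.

Cho and Awan (2026, Theorem 2) quantified this idea. If a prediction set has coverage $1-\alpha$ when the test point joins the training data, then $f$-DP training gives coverage at least $f(\alpha)$ when it does not, and this is sharp. The loss can be large: for $\varepsilon=1$ and $\alpha=0.1$, the guarantee is $0.728$. Existing remedies either assume more about the model and mechanism, or enlarge every set by the worst-case amount. This raises the following question.

> *Can DP alone give nominal coverage, with a correction that disappears when it is not needed?*

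We answer yes. Removing a record can change the probability of covering it appreciably only if the algorithm's own randomness already affects whether it is covered. That randomness can be observed by training again on the same data. In the example above, if two runs disagree on one percent of test points, the guarantee for a single run rises from $0.728$ to $0.888$.

### 1.1 Related Literature and Our Contributions

Three lines of work are relevant: full-data private CP, generalization from DP, and disagreement between training runs.

Private CP began with data splitting (Angelopoulos et al., 2022). For full data, Cho and Awan (2026, Theorem 3 and Corollary 2) recover nominal coverage under parameter stability, a Lipschitz score, no ties and anti-concentration. Their calibration buffer depends on the constants in these assumptions. Wu et al. (2026) calibrate at the fixed level $e^{-\varepsilon}(\alpha-\delta)$. They note that this can be overly conservative and leave a rigorous adaptive correction open.

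DP also controls generalization (Dwork et al., 2015; Dwork and Feldman, 2018). Kulynych and Asoodeh (2026) give a recent treatment of the tight on-average bounds under $f$-DP. Like $f(\alpha)$, these bounds leave a constant gap at a fixed privacy level.

Disagreement between private runs was studied by Kulynych et al. (2023) as a measure of arbitrary decisions. We use the same notion to certify coverage, and we estimate it privately.

Our contributions are as follows.

- **Theoretical.** We find the exact coverage guarantee as a function of $f$, $\alpha$ and $\rho$ (Theorem 2). It holds under the hypotheses of Cho and Awan's theorem and contains that theorem as the case of large $\rho$.
- **Methodological.** We give two private procedures with nominal finite-sample coverage whose corrections adapt to $\rho$ (Theorems 3 and 4).
- **Limits.** We show that extra runs are unavoidable for black-box methods, and we determine how many are needed (Theorem 5).

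Section 2 sets up the problem, Section 3 presents the procedures, and Section 4 analyzes coverage. Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Background and Motivation

### 2.1 Differential Privacy

Two datasets are adjacent if they differ by the insertion of one record. A tradeoff function is a convex, continuous, non-increasing $f:[0,1]\to[0,1]$ with $f(a)\le1-a$. We take $f$ to be symmetric, meaning $f(a)=\inf\{t:f(t)\le a\}$.

**Definition 1** (Dong et al., 2022). A mechanism $M$ is $f$-DP if, for all adjacent $D,D'$, every test of $M(D)$ against $M(D')$ with Type I error $a$ has Type II error at least $f(a)$.

The notion of $(\varepsilon,\delta)$-DP corresponds to $f_{\varepsilon,\delta}(a)=\max\{0,1-\delta-e^\varepsilon a,e^{-\varepsilon}(1-\delta-a)\}$, and $\varepsilon$-DP to $\delta=0$. The parameters $(\varepsilon,\delta)$ add under composition. Datasets two steps apart satisfy the DP inequalities with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$ (Dwork and Roth, 2014). Throughout, $\varepsilon>0$ and

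$$
\pi=\frac1{1+e^\varepsilon},\qquad\text{so that}\qquad \frac{1-2\pi}{\pi(1-\pi)}=2\sinh\varepsilon .
$$

### 2.2 Conformal Prediction

Let $Z_i=(X_i,Y_i)$ be i.i.d. from $P$, and let $D_n=(Z_1,\dots,Z_n)$. A prediction-set map turns a model $\theta$ into a set $C(\theta)$. It may use $D_n$, $X_{n+1}$ and independent randomness. Its coverage is $\mathbb P\{Y_{n+1}\in C(M(D_n))\}$. The *oracle condition* is

$$
\mathbb P\{Y_{n+1}\in C(M(D_{n+1}))\}\ge1-\alpha. \tag{1}
$$

Given a score $s$, let $t_j$ be the $j$th largest of $s(Z_1;\theta),\dots,s(Z_n;\theta)$, with $t_0=\infty$. The full-data conformal sets are

$$
C_j(\theta)=\{y:s(X_{n+1},y;\theta)\le t_j\}.
$$

Whenever we use these sets, $M$ is permutation invariant. By exchangeability, $C_j$ then satisfies (1) with $\alpha=j/(n+1)$ (Vovk et al., 2005). We say there are *no ties* if the scores of $D_{n+1}$ under $M(D_{n+1})$ are almost surely distinct.

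**Definition 2** (Disagreement). Let $U=\mathbb P\{Y_{n+1}\in C(M(D_n))\mid D_{n+1}\}$. The disagreement of $C$ is $\rho=2\,\mathbb E[U(1-U)]$.

Thus $\rho$ is the probability that exactly one of two independent runs on the same $D_n$ covers $Y_{n+1}$. Its definition involves no perturbation of the data.

### 2.3 Intuition on Disagreement

DP limits the movement of a probability most tightly near zero and one.

**Lemma 1.** Let two laws satisfy the $(\varepsilon,\delta)$-DP inequalities in both directions, and let $u,u'$ be their expectations of the same $[0,1]$-valued function. With $g(u)=\min\{e^\varepsilon u,\,1-e^{-\varepsilon}(1-u)\}$,

$$
u'-\delta\le g(u)\le u+2\sinh(\varepsilon)\,u(1-u).
$$

Consequently, $|u'-u|\le\delta+2\sinh(\varepsilon)\,u(1-u)$.

In Cho and Awan's hard instance, noise decides the coverage of nearly every test point, and $U\approx f(\alpha)$. For a consistent learner, noise matters only near the threshold, and $U$ is usually close to zero or one. Lemma 1 treats these cases very differently even when their privacy levels agree.

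## 3 Adaptive Calibration and Privacy Guarantee

In this section $M$ is $(\varepsilon,\delta)$-DP, and $k\in\{1,\dots,n\}$ is a public design parameter.

### 3.1 Overall Procedure

We use a private threshold routine. For fixed $\theta$ and $j$, it is $(\varepsilon_q,\delta_q)$-DP and returns $\hat t\ge t_j$ with probability at least $1-\beta$. Cho and Awan's right-endpoint search has these properties for scores in a known interval (their Lemma 1 and Proposition 2(i)). Any score can be placed in such an interval by an increasing transformation. Write $\widetilde C_j(\theta)$ for the set with threshold $\hat t$.

**Buffer variant.** Train $\theta\sim M(D_n)$. Independently, obtain $\hat m$ from Algorithm 1 below. Output $\widehat C_B=\widetilde C_{k-\hat m}(\theta)$.

**Union variant.** Choose an integer $R$ with $(1-\pi)^R\le\pi$, and set

$$
\lambda=\frac{1-2\pi}{(1-\pi)-(1-\pi)^R}\in(0,1].
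$$

Compute $C(\theta_1),\dots,C(\theta_R)$ from independent runs on $D_n$. Let $\widehat C_U$ be their union with probability $\lambda$, and $C(\theta_1)$ otherwise. Any map $C$ may be used, and the private version takes $C=\widetilde C_k$.

### 3.2 Private Estimation of the Buffer

Let $A_j(\theta,d)$ be the $j$ records of a dataset $d$ with the largest scores, or all records if there are fewer than $j$. Ties are broken by position. For independent $\theta',\theta''\sim M(d)$, define

$$
V=\frac{|A_k(\theta',d)\setminus A_k(\theta'',d)|}{k},\qquad v(d)=\mathbb EV .
$$

Fix a budget $\varepsilon_b\in(0,1]$ and a floor $\tau\in[2\delta+1/k,\,1]$, and put

$$
\bar v=v+\tau,\qquad \Delta=\max\{2\varepsilon,1\},\qquad \sigma=\Delta/\varepsilon_b,\qquad \kappa=(1+e^\varepsilon)e^{\Delta+\varepsilon+\varepsilon\sigma}.
$$

**Algorithm 1** (Private buffer).

1. Set $T=0$.
2. Add an independent exponential variable of rate $2$ to $T$, and compute $V$ from two fresh runs. With probability $(V+\tau)/2$ go to step 3. Otherwise repeat this step.
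3. Draw $\Lambda\sim\mathrm{Laplace}(\sigma)$ and output $\hat m=\min\{k,\lceil\kappa k\,e^\Lambda/T\rceil\}$.

The auxiliary models and their number are not released. The waiting-time estimator is due to Huber (2017). The floor makes $\bar v$ multiplicatively stable, like the smooth upper bounds of Nissim et al. (2007).

**Lemma 2.** (i) For adjacent $d,d'$, we have $\bar v(d')\le e^\Delta\bar v(d)$.

(ii) On input $d$, the variable $e^\Lambda/T$ is distributed as $\bar v(d)\xi$. Here $\xi=e^\Lambda/\zeta$, and $\zeta$ is an independent standard exponential variable. Moreover, $\mathbb P(\xi<x)\le x^{1/\sigma}$, and the expected number of auxiliary runs is at most $4/\tau$.

### 3.3 Privacy Analysis

**Theorem 1.** The buffer variant is $(\varepsilon+\varepsilon_b+\varepsilon_q,\ \delta+\delta_q)$-DP. The private union variant is $(R(\varepsilon+\varepsilon_q),\ R(\delta+\delta_q))$-DP.

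The auxiliary runs in Algorithm 1 therefore cost $\varepsilon_b$ in total, however many are made.

## 4 Coverage Analysis

We first find the exact guarantee for one uncorrected run. We then analyze the two variants and the number of runs that adaptation requires.

### 4.1 A Sharp Coverage Guarantee from DP and Disagreement

For $\rho\in[0,1/2]$, define

$$
F_f(\alpha,\rho)=\min\bigl\{\mathbb EW:\ \mathbb Ef(W)\le\alpha,\ \ 2\,\mathbb E[W(1-W)]\le\rho\bigr\},
$$

where $W$ ranges over $[0,1]$-valued random variables.

**Theorem 2.** Fix $f$, $\alpha\in(0,1)$ and $\rho\in[0,1/2]$.

**(i) Lower bound.** If $M$ is $f$-DP, and $C$ satisfies (1) and has disagreement at most $\rho$, then

$$
\mathbb P\{Y_{n+1}\in C(M(D_n))\}\ge F_f(\alpha,\rho).
$$

**(ii) Sharpness.** Let $\rho,\gamma>0$. For every $n$, some $P,M,C$ satisfy the hypotheses of (i) and have coverage at most $F_f(\alpha,\rho)+\gamma$, with $C$ not using $D_n$. For all large $n$, one can instead take the conformal set $C_{\lfloor\alpha(n+1)\rfloor}$.

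**(iii) Evaluation.** For every $f$,

$$
F_f(\alpha,\rho)\ge\max\{f(\alpha),\ f(\rho)-\alpha\},
$$

and $F_f(\alpha,\rho)=f(\alpha)$ when $\rho\ge2f(\alpha)\{1-f(\alpha)\}$. For $f=f_{\varepsilon,\delta}$, we have $F_f(\alpha,\rho)\ge1-\alpha-\delta-\rho\sinh\varepsilon$. For $f=f_{\varepsilon,0}$,

$$
F_f(\alpha,\rho)=\max\{f(\alpha),\ 1-\alpha-\rho\sinh\varepsilon\}.
$$

Taking $\rho=1/2$ recovers both parts of Cho and Awan's Theorem 2. At the other extreme, the gap vanishes as $\rho\to0$ whenever $f(0)=1$. This includes Gaussian DP at any fixed privacy level. Since $C$ may use $D_n$, only the training budget enters $f$.

**Remark 1** (Proof idea). Part (i) starts from Cho and Awan's pointwise testing inequality. They average it by Jensen's inequality, which is tight when $U$ is constant. Small disagreement forces $U$ toward $\{0,1\}$, so we retain its whole law. Part (ii) realizes an extremal law by randomized response.

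Disagreement also controls coverage given the training data and fitted model.

**Corollary 1.** Let $M$ be $(\varepsilon,\delta)$-DP, and suppose there are no ties. Let $\rho$ be the disagreement of $C_k$ and $\alpha_n=k/(n+1)$. For $\theta\sim M(D_n)$, put $\mathrm{Err}=\mathbb P\{Y_{n+1}\notin C_k(\theta)\mid D_n,\theta\}$. Then

$$
\mathbb E(\mathrm{Err}-\alpha_n)^2\le\frac{\alpha_n(1-\alpha_n)}{n+2}+3\rho\sinh(2\varepsilon)+(3+e^\varepsilon)\delta .
$$

The first term is the variance of split CP with $n$ fresh calibration points.

### 4.2 Nominal Coverage without Further Assumptions

We measure the price of replacing a set $C$ by $\widehat C$ through the *added mass* $\mathbb P(Y_{n+1}\in\widehat C\setminus C)$.

**Theorem 3** (Buffer variant). Let $M$ be $(\varepsilon,\delta)$-DP.

(i) For every $n$, distribution and score,

$$
\mathbb P(Y_{n+1}\in\widehat C_B)\ge1-\frac{k}{n+1}-\delta-\beta .
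$$

(ii) Suppose there are no ties, and let $\rho$ be the disagreement of $C_k$. For fixed $\varepsilon$ and $\varepsilon_b$, we have $\hat m=O_{\mathbb P}(n(\rho+\tau))$. If $\rho+\tau\to0$, the added mass of $C_{k-\hat m}(\theta)$ over $C_k(\theta)$ tends to zero.

The choice $k=\lfloor(\alpha-\delta-\beta)(n+1)\rfloor$ gives coverage $1-\alpha$. This requires none of Cho and Awan's four assumptions and no unknown constant. The correction of Wu et al. always costs about $(1-e^{-\varepsilon})k$ ranks, whereas ours costs $o_{\mathbb P}(n)$ when $\rho+\tau\to0$. Part (ii) concerns the buffer only. Any overshoot of the private threshold routine is additional, as in those methods.

**Theorem 4** (Union variant). Let $M$ be $(\varepsilon,\delta)$-DP, and let $C$ satisfy (1) with disagreement $\rho$. Then

$$
\mathbb P(Y_{n+1}\in\widehat C_U)\ge1-\alpha-\delta,
$$

and the added mass over $C(\theta_1)$ is at most $\lambda(R-1)\rho/2$. If $e^\varepsilon\le(1+\sqrt5)/2$, one may take $R=2$, and the added mass is exactly $\rho\sinh\varepsilon$.

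With $C=\widetilde C_k$ and $k$ as above, coverage is again at least $1-\alpha$. Two runs suffice for a total training budget up to $0.96$, and three suffice up to $2.29$.

For $\delta=0$, the two-run correction is minimax. Whenever $1-\alpha-\rho\sinh\varepsilon\ge f_{\varepsilon,0}(\alpha)$, Theorem 2 gives instances on which every set with coverage $1-\alpha$ adds at least $\rho\sinh\varepsilon-\gamma$. This holds however many runs are used.

### 4.3 The Number of Runs Needed

An *$R$-run calibrator* maps $D_n$, $X_{n+1}$ and independent $\theta_1,\dots,\theta_R\sim M(D_n)$ to a prediction set. It knows $\alpha$, $\varepsilon$ and the score, but has no other access to $M$. It may be randomized and need not be private.

Call it *valid* if its coverage is at least $1-\alpha$ for every $n$, $P$, score and $\varepsilon$-DP mechanism. Let $\eta_n$ be the supremum of its added mass over $C_{\lfloor\alpha(n+1)\rfloor}(\theta_1)$, taken over all $P$, scores and *constant* mechanisms. Call it *adaptive* if $\eta_n\to0$. This is a weak requirement, because constant mechanisms have $\rho=0$ and need no correction.

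By Theorem 4, a valid adaptive calibrator exists whenever $(1-\pi)^R\le\pi$. This remains true for exchangeable data.

**Theorem 5.** Fix $\varepsilon>0$ and $\alpha\in(0,1)$.

(i) Every valid one-run calibrator has $\liminf_n\eta_n\ge\alpha(1-\alpha)(1-e^{-\varepsilon})$.

(ii) If a valid adaptive $R$-run calibrator exists, then

$$
(1-\pi)^R\le\alpha+\frac{R}{e^{2\varepsilon}-1}. \tag{2}
$$

(iii) If $\alpha\le1/2$ and both properties are required for all exchangeable data, then (2) holds without the term $\alpha$.

For $\varepsilon\ge1$, inequality (2) implies

$$
R\ge e^\varepsilon\log\frac1{\alpha+2\varepsilon e^{-\varepsilon}} .
$$

Indeed, $(1-\pi)^R\ge\exp(-Re^{-\varepsilon})$, and the last term of (2) is at most $2\varepsilon e^{-\varepsilon}$ unless $R>\varepsilon e^\varepsilon$.

The union variant uses $\lceil\log(1+e^\varepsilon)/\log(1+e^{-\varepsilon})\rceil=(1+o(1))\varepsilon e^\varepsilon$ runs as $\varepsilon\to\infty$. This is therefore optimal, including the leading constant, for exchangeable data with $\alpha\le1/2$ and for i.i.d. data with $\alpha\le e^{-\varepsilon}$.

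### 4.4 Instantiation to Consistent Learners

Small disagreement is the usual large-sample situation.

**Proposition 1.** Let $M=M_n$ be $f$-DP with $f(0)=1$, or $(\varepsilon,\delta_n)$-DP with $\delta_n\to0$. Suppose $s(Z_{n+1};M(D_n))-s^*(Z_{n+1})\to0$ in probability, where $s^*$ is fixed and $s^*(Z_1)$ has a continuous distribution. If $k/n\to\alpha\in(0,1)$, then the disagreement of $C_k$ tends to zero and its coverage tends to $1-\alpha$.

The limit $s^*$ need not be correct or optimal. The result applies to DP-SGD whenever its scores converge, without conditions on smoothness or total step length.

## 5 Conclusion and Discussion

The coverage gap left by DP is controlled by disagreement between runs. We determined this dependence exactly and used it to obtain nominal coverage from the privacy guarantee alone.

Three limitations remain. The constant $\kappa$ grows quickly as $\varepsilon_b$ decreases, so the buffer variant can be conservative at moderate $n$. For i.i.d. data and fixed $\alpha$, our bounds on the number of runs differ by a factor of order $\varepsilon$. Finally, we have not evaluated the procedures empirically.

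# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

The inequalities $u'\le e^\varepsilon u+\delta$ and $1-u\le e^\varepsilon(1-u')+\delta$ give $u'\le g(u)+\delta$. The function $g$ linearly interpolates $(0,0)$, $(\pi,1-\pi)$ and $(1,1)$. The concave function $u+2\sinh(\varepsilon)u(1-u)$ passes through these points, so it dominates $g$. Applying the result to $1-u$ and $1-u'$ gives the two-sided bound. ∎

### A.2 Proof of Lemma 2 and Theorem 1

**Step 1. Sensitivity.** Fix $\theta',\theta''$ and insert a record $z$ into a dataset. If the dataset had fewer than $k$ records, then $V=0$ before and after. Otherwise each top-$k$ set is unchanged or exchanges one record for $z$. If one set changes, their intersection loses at most one record. If both change, it gains $z$ and loses at most two. Hence $V$ changes by at most $1/k$.

The pair $(\theta',\theta'')$ is $(2\varepsilon,2\delta)$-DP, so for adjacent $d,d'$,

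$$
\bar v(d')\le e^{2\varepsilon}v(d)+2\delta+1/k+\tau\le e^{2\varepsilon}v(d)+2\tau\le e^\Delta\bar v(d).
$$

**Step 2. Law of the estimate.** Each round stops independently with probability $\bar v(d)/2$. The expected number of runs is therefore $4/\bar v(d)\le4/\tau$. As a geometric sum of independent exponentials, $T$ is exponential with rate $\bar v(d)$. Thus $e^\Lambda/T$ is distributed as $\bar v(d)\xi$.

For every real $t$, we have $\mathbb P(\Lambda<t)\le e^{t/\sigma}$. Since $\sigma\ge1$, Jensen's inequality gives $\mathbb P(\xi<x)\le x^{1/\sigma}\mathbb E\zeta^{1/\sigma}\le x^{1/\sigma}$.

**Step 3. Privacy.** In law, $\hat m$ is a randomized post-processing of $\log\bar v(d)+\Lambda$. By Step 1, this is a Laplace mechanism with sensitivity $\Delta$ and scale $\Delta/\varepsilon_b$, so it is $\varepsilon_b$-DP. Both claims of Theorem 1 follow by composition. ∎

### A.3 Proof of Theorem 2

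The set of vectors $(\mathbb EW,\mathbb Ef(W),\mathbb E[W(1-W)])$ is the convex hull of a compact curve in $\mathbb R^3$, and $W\equiv1$ is feasible. By compactness and Carathéodory's theorem, the minimum defining $F_f$ is attained by a finitely supported $W$.

**Step 1. Lower bound.** Condition on $D_{n+1}$, and let

$$
p=\mathbb P\{Y_{n+1}\notin C(M(D_{n+1}))\mid D_{n+1}\}.
$$

Test $M(D_n)$ against $M(D_{n+1})$ by rejecting when $Y_{n+1}\in C(\theta)$. The two errors are $U$ and $p$, so

$$
f(U)\le p. \tag{3}
$$

By (1), $\mathbb Ef(U)\le\alpha$. Hence $U$ is feasible, and the coverage $\mathbb EU$ is at least $F_f(\alpha,\rho)$.

**Step 2. The hard instance.** Take a finitely supported minimizer and independently replace it by $1$ with probability $\min\{\gamma,1\}/2$. The resulting $W$ satisfies

$$
\mathbb Ef(W)<\alpha,\qquad 2\,\mathbb E[W(1-W)]<\rho,\qquad \mathbb EW\le F_f(\alpha,\rho)+\gamma/2. \tag{4}
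$$

Let $X$ have the law of $W$, and let $Y$ be independent and uniform on $[K]=\{1,\dots,K\}$. The mechanism outputs independent bits $\theta_z$, one for each $z=(w,y)$, with

$$
\mathbb P(\theta_z=1)=\begin{cases}f(w),&z\text{ occurs in the dataset},\\1-w,&\text{otherwise.}\end{cases}
$$

An insertion changes the law of at most one bit, from $\mathrm{Bernoulli}(1-w)$ to $\mathrm{Bernoulli}(f(w))$. Since $f(w)\le1-w$, the tradeoff curve of this pair is the lower boundary of the convex hull of $(0,1)$, $(w,f(w))$ and $(1,0)$. It dominates $f$ by convexity. The reversed pair has the inverse curve, which dominates $f$ by symmetry. Thus $M$ is $f$-DP.

**Step 3. Its coverage.** Let $C(\theta)=\{y:\theta_{(X_{n+1},y)}=0\}$. The oracle miscoverage is $\mathbb Ef(W)<\alpha$. Also, $U=X_{n+1}$ unless $Z_{n+1}$ occurs in $D_n$, which has probability at most $n/K$. By (4), a large $K$ gives the first claim of (ii).

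For the second claim, take $s(z;\theta)=\theta_z$, $K=n^3$ and $k=\lfloor\alpha(n+1)\rfloor$. The $Y_i$ are distinct with probability tending to one. Given that event, the training scores are i.i.d. Bernoulli with mean $\mathbb Ef(W)<\alpha$. Hence $t_k=0$ and $C_k=C$ with probability tending to one. Coverage and disagreement change by $o(1)$, which (4) absorbs, and $C_k$ satisfies (1).

**Step 4. Evaluation for general $f$.** Let $W$ be feasible. Jensen's inequality gives $f(\mathbb EW)\le\alpha$, so $\mathbb EW\ge f(\alpha)$ by symmetry. The constant $W=f(\alpha)$ is feasible when $\rho\ge2f(\alpha)\{1-f(\alpha)\}$.

Next, $f(2w(1-w))\le w+f(w)$ for every $w$. For $w\le1/2$, the left side is at most $f(w)$. For $w\ge1/2$, it is at most $f(1-w)\le w$. Taking expectations and using Jensen's inequality gives $f(\rho)\le\mathbb EW+\alpha$.

**Step 5. Evaluation for $f_{\varepsilon,\delta}$.** By Lemma 1,

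$$
f_{\varepsilon,\delta}(w)\ge1-g(w)-\delta\ge1-w-\delta-2\sinh(\varepsilon)w(1-w).
$$

Taking expectations gives the stated lower bound. For $\delta=0$, put

$$
t=\min\Bigl\{\frac{\rho}{2\pi(1-\pi)},\ \frac\alpha\pi,\ \frac{1-\alpha}{1-\pi}\Bigr\}.
$$

Let $W$ equal $0,\pi,1$ with probabilities $\alpha-t\pi$, $t$ and $1-\alpha-t(1-\pi)$. This $W$ is feasible, since $f_{\varepsilon,0}(\pi)=\pi$. Its mean is

$$
1-\alpha-t(1-2\pi)=\max\{1-\alpha-\rho\sinh\varepsilon,\ 1-e^\varepsilon\alpha,\ e^{-\varepsilon}(1-\alpha)\},
$$

which matches the lower bounds. ∎

### A.4 Proof of Corollary 1

We bound the second moment by group privacy, as in the moment method of Dwork et al. (2015). Consider the event that the scores of both $Z_{n+1}$ and $Z_{n+2}$ exceed $t_k$. Under $\theta\sim M(D_n)$, its probability is $\mathbb E[\mathrm{Err}^2]$. Two runs disagree about it with probability at most $2\rho$.

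The event places both points among the $k+1$ largest of the $n+2$ scores. Under $\theta\sim M(D_{n+2})$, exchangeability with random tie-breaking bounds its probability by

$$
\frac{k(k+1)}{(n+1)(n+2)}=\alpha_n^2+\frac{\alpha_n(1-\alpha_n)}{n+2}.
$$

Apply Lemma 1 conditionally on $D_{n+2}$, with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$, to get

$$
\mathbb E[\mathrm{Err}^2]\le\alpha_n^2+\frac{\alpha_n(1-\alpha_n)}{n+2}+2\rho\sinh(2\varepsilon)+(1+e^\varepsilon)\delta .
$$

With no ties, the oracle miscoverage is exactly $\alpha_n$. Lemma 1 then gives $\mathbb E[\mathrm{Err}]\ge\alpha_n-\delta-\rho\sinh\varepsilon$. Expand the square and use $2\sinh\varepsilon\le\sinh(2\varepsilon)$. ∎

### A.5 Proof of Theorem 3

The set $\widehat C_B$ contains $C_{k-\hat m}(\theta)$ except with probability $\beta$, so we analyze the latter.

**Step 1. Reduction to a fixed sample.** Fix $d=(z_1,\dots,z_{n+1})$, and let $d_{-i}$ omit $z_i$. Let $e_i$ be the probability that $C_{k-\hat m}(\theta)$, built from $d_{-i}$, misses $z_i$. By exchangeability, it suffices to show that $\sum_ie_i\le k+(n+1)\delta$.

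Let $p_i(j)$ be the probability that record $i$ lies in $A_j(M(d),d)$. If $C_j(\theta)$ built from $d_{-i}$ misses $z_i$, then record $i$ lies in $A_j(\theta,d)$. By Lemma 1, under $\theta\sim M(d_{-i})$ this has probability at most $g(p_i(j))+\delta$.

**Step 2. Bounds at a fixed rank.** Put $\Psi(j)=\sum_ig(p_i(j))$ and $v=v(d)$. Each $p_i(j)$ is nondecreasing in $j$, and

$$
\sum_ip_i(j)=j,\qquad \sum_ip_i(k)\{1-p_i(k)\}=kv .
$$

The slopes of $g$ lie in $[e^{-\varepsilon},e^\varepsilon]$. Together with Lemma 1, this gives, for $0\le m\le k$,

$$
\Psi(k)\le e^\varepsilon k,\qquad \Psi(k)\le k+2\sinh(\varepsilon)kv,\qquad \Psi(k-m)\le\Psi(k)-e^{-\varepsilon}m. \tag{5}
$$

**Step 3. Averaging over the buffer.** Let $m_0=\min\{k,\lceil e^\varepsilon(1+e^\varepsilon)kv\rceil\}$, which does not depend on $i$. By Lemma 2, $\bar v(d_{-i})\ge e^{-\Delta}v$, and $\xi\ge e^{-\varepsilon\sigma}$ with probability at least $1-e^{-\varepsilon}$. On that event, the definition of $\kappa$ gives $\hat m\ge m_0$. The buffer is independent of $\theta$ given the data, so

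$$
\sum_ie_i-(n+1)\delta\le e^{-\varepsilon}\Psi(k)+(1-e^{-\varepsilon})\Psi(k-m_0).
$$

If $m_0=k$, the right side is at most $k$, by (5) and $\Psi(0)=0$. Otherwise $m_0\ge e^\varepsilon(1+e^\varepsilon)kv$, and (5) bounds the right side by

$$
\Psi(k)-(1-e^{-\varepsilon})(1+e^\varepsilon)kv=\Psi(k)-2\sinh(\varepsilon)kv\le k .
$$

This proves (i).

**Step 4. Size of the buffer.** Let $\rho^+$ be the disagreement of $C_k$ when both models are drawn from $M(D_{n+1})$. Composition gives $\rho^+\le e^{2\varepsilon}\rho+2\delta$. With no ties, $Y_{n+1}\notin C_k(\theta)$ exactly when record $n+1$ lies in $A_k(\theta,D_{n+1})$. Exchangeability then gives $k\,\mathbb Ev(D_{n+1})=(n+1)\rho^+/2$. By Lemma 2(i),

$$
k\,\mathbb E\bar v(D_n)\le e^\Delta\{(n+1)\rho^+/2+k\tau\}=O(n(\rho+\tau)).
$$

Now $\hat m\le1+\kappa k\bar v(D_n)\xi$, the law of $\xi$ is fixed, and $k\tau\ge1$. Markov's inequality gives $\hat m=O_{\mathbb P}(n(\rho+\tau))$.

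For fixed $m\le k$, the event $Y_{n+1}\in C_{k-m}\setminus C_k$ has probability $m/(n+1)$ under $M(D_{n+1})$. By DP, the added mass is at most

$$
\mathbb P(\hat m>m)+e^\varepsilon m/(n+1)+\delta .
$$

This tends to zero for $m=\min\{k,\lceil n\sqrt{\rho+\tau}\,\rceil\}$, since $\delta\le\tau$. ∎

### A.6 Proof of Theorem 4

Let $Q=1-U$. Given $D_{n+1}$, the runs are independent, so $\widehat C_U$ misses with probability $h(Q)$, where $h(q)=(1-\lambda)q+\lambda q^R$. The convex function $h$ passes through $(0,0)$, $(1-\pi,\pi)$ and $(1,1)$. The function $q\mapsto f_{\varepsilon,0}(1-q)$ linearly interpolates these points. By (3),

$$
h(Q)\le f_{\varepsilon,0}(U)\le f_{\varepsilon,\delta}(U)+\delta\le p+\delta .
$$

Taking expectations proves the coverage bound.

The added mass is $\lambda\,\mathbb E(Q-Q^R)$, and $q-q^R\le(R-1)q(1-q)$, with equality for $R=2$. In that case $\lambda=2\sinh\varepsilon$, and the condition $(1-\pi)^2\le\pi$ reads $e^{2\varepsilon}\le1+e^\varepsilon$. ∎

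### A.7 Proof of Theorem 5

Take no covariates and $\mathcal Y=\mathbb N$. Models are finite sets $A\subset\mathbb N$, with score $s(y;A)=\mathbf 1\{y\in A\}$. Let $N_A(d)$ count the records of $d$ in $A$, and let $k=\lfloor\alpha(n+1)\rfloor$. Let $G_1,G_2,\dots$ be independent geometric variables with $\mathbb P(G_j\ge l)=e^{-\varepsilon l}$ for integers $l\ge0$. Direct summation gives

$$
\mathbb P(G_2-G_1\ge l+1)=\pi e^{-\varepsilon l},\qquad l\ge0. \tag{6}
$$

We build a private mechanism that overfits, but whose runs often coincide and then look like those of a constant mechanism. The construction uses the Poisson functional representation of Li and El Gamal (2018). Liu et al. (2024) randomize the same representation for private compression.

**Step 1. Constant mechanisms.** Fix $c\in(0,\varepsilon)$. Choose a rational $b\in(0,1)$ such that the solution $a$ of $a/(1-a)=e^{-c}b/(1-b)$ is below $\alpha$. Let $bK$ be an integer, and let $\nu$ be uniform on the subsets of $[K]$ of size $bK$. Set

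$$
P_A=a\,\mathrm{Unif}(A)+(1-a)\,\mathrm{Unif}([K]\setminus A).
$$

Let $u(d,A)$ be the expected fraction of $A$ that the calibrator omits on input $(d,A,\dots,A)$. Let $\bar u$ be its mean when $A\sim\nu$ and $d\sim P_A^n$. For the mechanism $M\equiv A$, we have $C_k=\mathbb N\setminus A$ whenever $N_A(d)<k$. Therefore

$$
\eta_n\ge a(1-\bar u)-\mathbb P\{\mathrm{Bin}(n,a)\ge k\}. \tag{7}
$$

**Step 2. A private mechanism.** Let $\omega=(T_j,A_j)_{j\ge1}$ be a unit-rate Poisson process on $(0,\infty)$ with independent marks of law $\nu$. For fixed $\omega$, define

$$
M_\omega(d)=A_J,\qquad J=\arg\min_j\{c^{-1}\log T_j+N_{A_j}(d)-G_j\},
$$

with fresh $G_j$ in each run. Almost surely, $T_j/j\to1$ and the numbers $c^{-1}\log T_j$ are distinct modulo one. By Borel–Cantelli, $\limsup_jG_j/\log j\le1/\varepsilon<1/c$. Hence the minimizer exists and is unique.

Privacy follows from the report-noisy-max argument (Dwork and Roth, 2014). Given all noises other than $G_j$, the event $J=j$ says that $G_j$ is at least some integer. An insertion raises every count by zero or one, so it moves this integer by at most one. The probability therefore changes by a factor of at most $e^\varepsilon$. Thus $M_\omega$ is $\varepsilon$-DP for almost every $\omega$, and it is permutation invariant.

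**Step 3. What the calibrator sees.** For $d\in[K]^n$, the density of $P_A^n$ relative to the uniform law is

$$
L(A,d)=\Bigl(\frac ab\Bigr)^{N_A(d)}\Bigl(\frac{1-a}{1-b}\Bigr)^{n-N_A(d)}\propto e^{-cN_A(d)} .
$$

Put $\bar L(d)=\sum_AL(A,d)\nu(A)$ and $\ell(A)=L(A,d)/\bar L(d)$. Fix $d$ and let $\omega$ be random. By the mapping theorem, the points $(T_j/\ell(A_j),A_j)$ form a Poisson process with intensity $dt\otimes\ell\nu$. After sorting, their first coordinates $\Gamma_1<\Gamma_2<\cdots$ are unit-rate arrival times. Their marks are i.i.d. with law $\ell\nu$, independently of the times.

In this indexing, each run minimizes $c^{-1}\log\Gamma_j-G_j$, which does not involve the marks. The probability $\Pi>0$ that all $R$ runs select the same index therefore depends only on $c,\varepsilon,R$. Given that event, the common output has law $\ell\nu$.

Now draw $d$ uniformly from $[K]^n$. Given that event, $(d,A)$ has density $L/\bar L$ relative to $\mathrm{Unif}\otimes\nu$. In Step 1 it has density $L$. The total variation distance between these laws is $\frac12\mathbb E|\bar L(d)-1|$.

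This distance tends to zero as $K\to\infty$ with $n$ fixed. Indeed, $\bar L$ is bounded uniformly in $K$, and the records are distinct with probability tending to one. For distinct records, the law of $N_A(d)$ under $\nu$ is hypergeometric and converges to $\mathrm{Bin}(n,b)$, so $\bar L(d)\to1$.

**Step 4. Consequence of validity.** A fresh uniform test point is omitted with probability at least $b\,u(d,A)$ when all runs return $A$. Averaging the validity of the calibrator over $\omega$ gives $\alpha\ge b\,\Pi\,(\bar u-o(1))$ as $K\to\infty$.

Substitute this into (7). Let $K\to\infty$, then $n\to\infty$, and finally vary $b$ so that $a\uparrow\alpha$. Since $\alpha/b\to\alpha+(1-\alpha)e^{-c}$,

$$
\liminf_n\eta_n\ge\alpha\Bigl\{1-\frac{\alpha+(1-\alpha)e^{-c}}{\Pi}\Bigr\}. \tag{8}
$$

For $R=1$ we have $\Pi=1$, and letting $c\uparrow\varepsilon$ proves (i).

**Step 5. The probability of agreement.** All runs select the first arrival unless some $j\ge2$ beats it in some run. If $\lfloor c^{-1}\log(\Gamma_j/\Gamma_1)\rfloor=l$, then by (6) this happens in a given run with probability $\pi e^{-\varepsilon l}$. The expected number of such $j$ is

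$$
\mathbb E\Gamma_1\cdot(e^{c(l+1)}-e^{cl})=e^{cl}(e^c-1).
$$

A union bound gives

$$
1-\Pi\le(e^c-1)\Bigl\{1-(1-\pi)^R+R\pi\sum_{l\ge1}e^{(c-\varepsilon)l}\Bigr\}.
$$

For an adaptive calibrator, (8) gives $1-\Pi\ge(1-\alpha)(1-e^{-c})$. Divide by $c$ and let $c\downarrow0$ to obtain

$$
1-\alpha\le1-(1-\pi)^R+\frac{R\pi}{e^\varepsilon-1},
$$

which is (2).

**Step 6. Exchangeable data.** Let $D_{n+1}$ be a uniformly random ordering of $[n+1]$. Take disjoint $A_1,A_2\subset[n+1]$ of size $k$. Under $M\equiv A_j$, the set $C_k$ misses $Y_{n+1}$ exactly when $Y_{n+1}\in A_j$. Hence, on input $(D_n,A_j,\dots,A_j)$, the event that $Y_{n+1}$ lies in $A_j$ and is omitted has probability at least $k/(n+1)-\eta_n$.

Now let $M(d)=A_2$ if $N_{A_1}(d)-N_{A_2}(d)+G_2-G_1\ge1$, and $M(d)=A_1$ otherwise. This adds two-sided geometric noise to a statistic of sensitivity one, so it is $\varepsilon$-DP. By (6) and symmetry of the noise:

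- if $Y_{n+1}\in A_2$, each run returns $A_2$ with probability $1-\pi$;
- if $Y_{n+1}\in A_1$, each run returns $A_1$ with probability $1-\pi e^{-\varepsilon}$.

Validity therefore gives

$$
\alpha\ge\Bigl(\frac k{n+1}-\eta_n\Bigr)\bigl\{(1-\pi)^R+(1-\pi e^{-\varepsilon})^R\bigr\}.
$$

Letting $n\to\infty$ yields $(1-\pi)^R\le R\pi e^{-\varepsilon}\le R/(e^{2\varepsilon}-1)$, which proves (iii). ∎

### A.8 Proof of Proposition 1

Let $H$ be the distribution function of $s^*(Z_1)$, which is uniformly continuous. Fix $\gamma>0$ and consider the event

$$
|H(s(Z_i;\theta))-H(s^*(Z_i))|>\gamma .
$$

If $\theta$ is trained on $D_n$ with $Z_i$ replaced by $Z_{n+1}$, this event has probability $o(1)$, uniformly in $i\le n$. That dataset is two steps from $D_n$. Under either privacy hypothesis, each step preserves vanishing probabilities. For $f$-DP, this follows from concavity and continuity of $1-f$, together with $f(0)=1$.

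The event thus has probability $o(1)$ under $\theta\sim M(D_n)$, so it holds for an $o_{\mathbb P}(1)$ fraction of the training records. The variables $H(s^*(Z_i))$ are i.i.d. uniform, and $\gamma$ is arbitrary. Hence $H(t_k)\to1-\alpha$ in probability.

It follows that, with probability tending to one, $Y_{n+1}\in C_k(\theta)$ if and only if $H(s^*(Z_{n+1}))<1-\alpha$. The latter event has probability $1-\alpha$ and does not depend on the run. Both claims follow. ∎
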